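# A Prophet Inequality for Exploration in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual information-directed sampling uses the context distribution to explore on behalf of contexts that have not yet arrived. We ask how much better a *prophet* could do, who sees the future contexts themselves but must still learn the rewards. For general observation models with $M$ contexts, the worst-case advantage in Bayesian regret is asymptotically a factor of exactly $M$. Under graph feedback this factor disappears. For every prior, graph and context distribution, an online policy attains $1+\epsilon$ times the prophet's regret plus $\tilde O(\epsilon^{-3}(\vartheta^{-1}+k^{2/3}\vartheta^{-1/3}))$, where $k$ is the number of arms and $\vartheta$ is the explorability constant. The additive term is independent of $M$ and polylogarithmic in the horizon. Its dependence on $k$ and $\vartheta$ is optimal up to logarithms.

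## 1 Introduction

An action in a contextual bandit may be worth playing only for what it teaches about later contexts. Hao, Lattimore and Qin (2022) made this point for information-directed sampling (IDS; Russo and Van Roy, 2018). They compared conditional IDS, which looks at the current context, with contextual IDS, which also uses the law of future contexts, and showed that the second can be polynomially better.

There is a third agent in this hierarchy, who knows *which* contexts will arrive and when. A clinic with an appointment book is in this position. We call this agent a prophet. The prophet can ignore arms that will never be offered and can prepare for a rare opportunity before it comes. Is the step from the distribution to the realization as valuable as the step from the current context to the distribution?

Worst-case rates do not answer this question, since foresight could help greatly on instances that are not the hardest. We therefore compare the two agents on each instance. Let $\mathrm{OPT}_n$ and $\mathrm{PRO}_n$ be their optimal Bayesian regrets over $n$ rounds.

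**Contributions.**

- For general observation models with $M$ contexts, $\mathrm{OPT}_n$ is at most $(1+\epsilon)M\cdot\mathrm{PRO}_n$ plus a term logarithmic in $n$. No factor below $M$ is possible (Theorem 4.1).
- For graph feedback with $k$ arms, explorability constant $\vartheta$ and any prior,
$$\mathrm{OPT}_n\le(1+\epsilon)\,\mathrm{PRO}_n+\tilde O\big(\epsilon^{-3}\,\mathfrak A(k,\vartheta)\big),\qquad \mathfrak A(k,\vartheta):=\frac1\vartheta+\frac{k^{2/3}}{\vartheta^{1/3}}.$$
This is the main result (Theorem 5.6). A frequentist version holds at all parameters simultaneously (Corollary 5.7).
- Both terms of $\mathfrak A$ are necessary, even if $1+\epsilon$ is replaced by an arbitrarily large constant (Theorem 5.2).

## 2 Related works

Contextual IDS was proposed by Kirschner et al. (2020). The graph model and the constant $\vartheta$ come from Hao et al. (2022). We know of no earlier instance-by-instance comparison with a learner that sees future contexts.

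**Graph feedback.** Minimax rates without contexts are due to Alon et al. (2015) and Kocák and Carpentier (2023). In the related cross-learning model, Wen et al. (2024) obtain near-minimax regret on self-avoiding context sequences without knowing the sequence. Huang and Huang (2025) obtain $\tilde O(\sqrt{\beta n})$ for i.i.d. contexts, where $\beta$ is the independence number. Such results bound the value of foresight on a given instance only by a power of $n$. Table 1 gives a comparison.

*Table 1. Bounds on the regret of an online agent, for fixed $\epsilon$. Here $\xi_{\min}$ is the smallest context probability.*

| Upper bound | Regret | Model |
|---|---|---|
| Hao et al. (2022) | $\tilde O((M/\vartheta)^{1/3}n^{2/3})$ | graph feedback |
| Huang and Huang (2025) | $\tilde O(\sqrt{\beta n})$ | strongly observable graph |
| Theorem 4.1 | $(1+\epsilon)M\,\mathrm{PRO}_n+\tilde O(M/\xi_{\min})$ | general |
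| Theorem 5.6 | $(1+\epsilon)\,\mathrm{PRO}_n+\tilde O(\mathfrak A)$ | any graph |
| **Lower bound** | | |
| Theorem 4.1 | $(1-\epsilon)M\,\mathrm{PRO}_n+\Omega(n)$ | general |
| Theorem 5.2 | $C\,\mathrm{PRO}_n+\tilde\Omega(\mathfrak A)$, any constant $C$ | graph feedback |

**Foresight.** In classical prophet inequalities (Krengel and Sucheston, 1977), their learning versions (Kim and Perchet, 2026) and planning with lookahead (Merlis et al., 2024), the prophet sees future rewards. Our prophet's extra knowledge is independent of the unknown parameter, and helps only in scheduling exploration. Transductive online learning (Ben-David et al., 1997) also reveals the inputs in advance, but concerns worst-case mistakes with full feedback.

**Techniques.** We run the prophet on an imagined future, as in random playout (Rakhlin and Sridharan, 2016). We feed it from a buffer of samples, as in the delay reduction of Joulani et al. (2013). The buffer is refilled using exponential prices, a device from queueing and online allocation (Neely, 2010; Devanur et al., 2011).

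The new difficulty is that these prices depend on future imagined contexts, so the usual drift argument fails. We replace it with a deviation bound that is uniform over price paths. Its proof combines Maurey's sampling argument (Pisier, 1981) with localized chaining (Srebro et al., 2010; Liang et al., 2015).

## 3 Problem Setting

There is a finite set $\mathcal S$ of $M$ contexts, and context $m$ has a finite action set $\mathcal A^m$. A parameter $\theta^*$ is drawn from a known prior. Independently, $s_1,\dots,s_n$ are drawn i.i.d. from a known distribution $\xi$ with $\xi_{\min}=\min_m\xi(m)>0$.

In round $t$ the agent sees $s_t$ and plays $A_t\in\mathcal A^{s_t}$. It earns mean reward $f(s_t,A_t,\theta^*)\in[0,1]$ and receives a fresh observation whose law depends only on $(s_t,A_t,\theta^*)$. The observation need not include the reward. Define
$$g(m,a)=\max_{a'\in\mathcal A^m}f(m,a',\theta^*)-f(m,a,\theta^*),\qquad \mathfrak{BR}(n;\pi)=\mathbb E\sum_{t=1}^ng(s_t,A_t).$$
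We write $R_\theta(n;\pi)$ for the same expectation when $\theta^*=\theta$ is fixed.

An *online policy* chooses $A_t$ from the past, $s_t$ and private randomness. A *prophet policy* may also use $s_{t+1},\dots,s_n$. The infima of $\mathfrak{BR}(n;\pi)$ over the two classes are $\mathrm{OPT}_n$ and $\mathrm{PRO}_n$, so $\mathrm{PRO}_n\le\mathrm{OPT}_n$.

**Notations.** We write $x_+=\max(x,0)$, and $\lambda(U)=\sum_{i\in U}\lambda_i$ for a vector $\lambda$ and a set $U$. The constants hidden in $O(\cdot)$ are absolute, and $\tilde O$ also hides logarithms.

## 4 Online Agents versus Prophets

### 4.1 Why could foresight help?

- **Example 1** [targeting]. Many rare contexts each contain one uncertain arm, and a common context lets the agent test any one arm for free. The prophet tests the arms that are about to be offered. An online agent has to spread its tests over all of them.
- **Example 2** [preparation]. A secret can be extracted by any of many procedures, each requiring a particular succession of contexts. The prophet starts the procedure that matches the future. An online agent has to wait at every step.

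These two effects produce the two terms of $\mathfrak A$.

### 4.2 Generic prophet inequality

**Theorem 4.1.** *Let $\epsilon\in(0,1)$.*

*(i) Every instance satisfies*
$$\mathrm{OPT}_n\le(1+\epsilon)M\cdot\mathrm{PRO}_n+O\Big(\frac{M\log(2Mn)}{\epsilon^2\xi_{\min}}\Big).$$

*(ii) For every $M\ge2$ there are arbitrarily large $n$, and instances with $M$ equally likely contexts, such that $\mathrm{OPT}_n\ge(1-\epsilon)n$ and $\mathrm{PRO}_n\le(1+\epsilon)n/M$.*

See Appendix A for the proof. Part (i) does not involve the number of actions, and it covers sparse linear contextual bandits with bounded rewards. Part (ii) uses the following form of Example 2.

**The lock game.** Contexts are uniform on $[M]$. Fix a length $L$ and a finite set $W$. A secret $X$ and passwords $P_{w,j}$, for words $w\in[M]^L$ and $1\le j<L$, are independent and uniform on $W$. Put $P_{w,L}=X$, and let $P_{w,0}$ be a known element of $W$. There are two kinds of action.

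- A *query* $(w,j,x)$, with $1\le j\le L$, earns nothing. It returns $P_{w,j}$ if the context is $w_j$ and $x=P_{w,j-1}$, and a blank otherwise.
- A *guess* $x\in W$ earns and reveals $\mathbf 1\{x=X\}$.

**Lemma 4.2.** *The prophet can learn $X$ in $L$ rounds. Fix $M\ge2$ and $\epsilon\in(0,1)$, and let $T=\lfloor(1-\epsilon)ML\rfloor$. For all large $L$ there is a set $W$ such that every online policy makes a correct guess within $T$ rounds with probability at most $\epsilon$.*

## 5 Contextual Bandits with Graph Feedback

Let $\mathcal G$ be a known directed graph on the arms $[k]$, with out-neighborhoods $N(a)$. Self-loops are optional. Each $\mathcal A^m$ is a subset of $[k]$, the parameter lies in $[0,1]^k$, and arm $a$ has mean reward $\theta^*_a$. Playing $a$ reveals an independent $\mathcal N(\theta^*_i,1)$ sample for each $i\in N(a)$. The prior may be arbitrarily correlated.

**Definition 5.1** (Explorability constant; Hao et al., 2022).
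$$\vartheta=\max_\pi\min_{i\in[k]}\ \mathbb P_{s\sim\xi,\;a\sim\pi(\cdot|s)}\big(i\in N(a)\big),$$
where $\pi(\cdot|m)$ ranges over distributions on $\mathcal A^m$. We assume $\vartheta>0$, which means that every arm can be observed.

### 5.1 Lower bound for online agents

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $C\ge1$, let $k$ be large enough in terms of $C$, and let $\vartheta_0\in(0,1/2]$. Then some instance with at most $k$ arms, $\vartheta\ge\vartheta_0$ and horizon $n\le k^2+1/\vartheta_0$ satisfies*
$$\mathrm{OPT}_n\ge C\cdot\mathrm{PRO}_n+\frac{c}{\log k}\,\mathfrak A(k,\vartheta_0).$$

*Proof.* **Step 1: $\vartheta_0\ge1/k$.** Here the second term of $\mathfrak A$ is the larger one. Set
$$K=\Big\lfloor\frac{k-1}3\Big\rfloor,\qquad d=\min\Big\{K,\Big\lfloor\frac1{2\vartheta_0}\Big\rfloor\Big\},\qquad r=\frac12\Big(\frac dK\Big)^{1/3},$$
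$$h=\Big\lceil\frac{2\log K}{r^2}\Big\rceil,\qquad q=\frac1{12h},\qquad n=\Big\lfloor\frac K{32r^2}\Big\rfloor.$$
The arms are as follows, and all have self-loops.

- One safe arm has mean $1/2$.
- There are $K$ *targets*, with means $1/2\pm r$ and independent fair signs.
- Each target has a *probe*, which has mean $1$ and reveals that target.
- The targets are split into $d$ groups of size at most $2K/d$. Each group has a *survey*, which has mean $0$ and reveals the group and all non-target arms.

With probability $1-q$ the context is the *lab*, consisting of all probes and surveys. Otherwise it consists of the safe arm and a uniformly random target. Playing a random survey in the lab shows that $\vartheta\ge1/(2d)\ge\vartheta_0$.

The prophet spends its $j$th block of $h$ lab rounds probing the target of the $j$th non-lab round, at no regret. This block is unfinished when needed only if at least $j$ of the first $j(h+1)$ rounds are non-lab. That has probability at most $(e(h+1)q)^j\le2^{-j}$. After a finished block, the empirical sign is wrong with probability at most $e^{-hr^2/2}\le1/K$. Since $nq\le K$, we get $\mathrm{PRO}_n\le2r\le1$.

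Now take an online policy with Bayesian regret at most $d/(64r^2)$, and let $n_i$ be its expected number of observations of target $i$. Each survey costs $1$, so
$$\sum_in_i\le n+\frac{2K}d\cdot\frac d{64r^2}\le\frac K{16r^2}.$$
Consider the two laws of the history given the sign of target $i$. By convexity and the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), their two relative entropies sum to at most $4r^2n_i$. By Pinsker's inequality their total variation distance is at most $r\sqrt{n_i}$, which averages over $i$ to at most $1/4$.

Since $s_t$ is independent of the past and of $\theta^*$, every round has expected regret at least $qr(1-1/4)/2$. Therefore
$$\mathrm{OPT}_n\ge\min\Big\{\frac d{64r^2},\frac{3nqr}8\Big\}=\Omega\Big(\frac{K^{2/3}d^{1/3}}{\log K}\Big).$$
As $K=\Omega(k)$ and $d=\Omega(1/\vartheta_0)$, the claim follows for large $k$.

**Step 2: $\vartheta_0<1/k$.** Now the first term of $\mathfrak A$ is the larger one. Fix a lock game from Lemma 4.2 with $M\ge200C$ and $\epsilon=1/4$. Its size depends only on $C$. Set $q=2T\vartheta_0$ and $n=\lfloor1/(8\vartheta_0)\rfloor$, and use three kinds of context.

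- For each $m\in[M]$, a *lab* context has probability $q/M$ and its own arm of mean $0$ for each query. This arm reveals a set of display arms whose means, in $\{0,1\}$, encode the answer to that query in context $m$. Bits are repeated enough times that decoding fails with probability at most $1/T$.
- A *revealing* context has probability $\vartheta_0$. It contains the display arms and one arm of mean $1$ that reveals every arm. Hence $\vartheta\ge\vartheta_0$.
- The *main* context has the remaining probability. It contains an arm of mean $\mathbf 1\{x=X\}$ for each $x\in W$. These arms have no out-edges.

For large $k$ there are at most $k$ arms, and the main context has probability at least $1/2$.

The prophet plays the lock game in the first $L$ lab rounds, which takes expected time $L/q$. So
$$\mathrm{PRO}_n\le\frac Lq+\frac{nL}T\le\frac2{M\vartheta_0}.$$

For an online policy, fix $t$ and condition on $s_t$ being the main context. There have been $T$ or more lab rounds with probability at most $nq/T\le1/4$, and a revealing round with probability at most $1/8$. Outside these events, a player of the lock game can simulate the policy up to round $t$ and submit $A_t$ as a guess. By Lemma 4.2, $A_t$ is optimal with probability at most $1/4+1/8+1/4$.

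Hence $\mathrm{OPT}_n\ge3n/16\ge1/(50\vartheta_0)$, and $\mathrm{OPT}_n-C\cdot\mathrm{PRO}_n\ge1/(100\vartheta_0)$. ∎

### 5.2 Upper bound achieved by simulating the prophet

Fix a prophet policy $\pi^\circ$ and $\epsilon\in(0,1/20]$. The online policy runs $\pi^\circ$ on an imagined context sequence, and we call this copy the *ghost*. Imagined contexts may never occur in reality, so the policy does not copy the ghost's actions. It supplies the ghost with samples from a stock and uses the real contexts to replace them.

With $C_0$ a large absolute constant, set
$$\ell=\lceil\log_2(4kn^2)\rceil,\qquad r=\min\{1,(k\vartheta)^{-1/3}\},\qquad b=\frac{C_0\ell^4}{\epsilon^2},\qquad \eta=\frac\epsilon{2b},$$
$$p=1-7\epsilon,\qquad \kappa=\frac{1+\epsilon}{1-\epsilon},\qquad B=1+\Big\lceil\frac{\log(2nk)}\eta\Big\rceil,\qquad B'=\Big\lceil\frac{32\ell}{r^2}\Big\rceil.$$

**Warm-up.** Play the maximizer in Definition 5.1 for $n_0=\lceil2(B+B')/\vartheta\rceil$ rounds. If some arm has fewer than $B+B'$ samples, play arbitrarily from then on.

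Otherwise, average the first $B'$ samples of each arm and clip to $[0,1]$, obtaining $\hat\theta$. Write the next $B$ samples of arm $i$ on *tape* $i$, and discard the rest. Every later sample of arm $i$ is appended to this tape. A tape cell is read only when required below.

**Costs.** Let $\hat g$ be the gaps under $\hat\theta$. Let $\bar g(m,a)$ be the projection of $g(m,a)$ onto the interval $\hat g(m,a)\pm r/2$. For $\nu\in\mathbb N^k$, define by Bayes' formula
$$c^\nu(m,a)=\mathbb E\big[\bar g(m,a)\ \big|\ \hat\theta,\text{ the first }\nu_i\text{ cells of each tape }i\big].$$
These costs lie in $[0,1]$, and $|c^\nu-c^{\nu'}|\le r$ for all $\nu,\nu'$.

For an integer $x\ge0$, let $\lceil x\rceil_\epsilon$ be the least element of $\{0\}\cup\{\lfloor(1+\epsilon)^j\rfloor:j\ge0\}$ that is at least $x$. Then $\lceil x\rceil_\epsilon\le(1+\epsilon)x$.

**Main phase.** Draw in advance i.i.d. pairs $(\zeta_t,\tilde s_t)_{t\ge1}$ from $\mathrm{Bernoulli}(p)\otimes\xi$. The ghost is shown the first $n$ contexts $\tilde s_t$ that have $\zeta_t=1$. We renumber rounds from $1$ and analyze a main phase of $n$ full rounds, which can only increase the regret.

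Before round $t$, let $D_{t,i}$ be the number of cells of tape $i$ consumed by the ghost. Let $S_{t,i}$ be the number appended during the main phase. Define
$$Q_{t,i}=(1+\epsilon)D_{t,i}-S_{t,i},\qquad \lambda_{t,i}=\frac\eta k\,e^{\eta Q_{t,i}},\qquad \nu_{t,i}=\lceil D_{t,i}\rceil_\epsilon,\qquad c_t=c^{\nu_t}.$$
We regard $\lambda_{t,i}$ as the price of one sample of arm $i$. Let $\tau$ be the first $t\le n$ with $\max_iQ_{t,i}>B-1$, or $n+1$ if there is none. In each round $t<\tau$:

1. Play $A_t\in\arg\max_{a\in\mathcal A^{s_t}}\{\lambda_t(N(a))-c_t(s_t,a)\}$, breaking ties by index.
2. If $\zeta_t=1$, advance the ghost by one step. It chooses $\tilde A_t\in\mathcal A^{\tilde s_t}$ and consumes the next cell of each tape $i\in N(\tilde A_t)$.

From round $\tau$ on, play arbitrarily. For $t<\tau$, tape $i$ holds $B+S_{t,i}\ge(1+\epsilon)D_{t,i}+1$ cells, so both steps can be carried out. This defines an online policy $\pi$.

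The analysis compares the costs of the two agents with the values of the samples supplied and demanded:
$$R=\mathbb E\sum_{t<\tau}c_t(s_t,A_t),\qquad \tilde R=\mathbb E\sum_{t<\tau}\zeta_t\,c_t(\tilde s_t,\tilde A_t),$$
$$\mathsf S=\mathbb E\sum_{t<\tau}\lambda_t(N(A_t)),\qquad \mathsf D=\mathbb E\sum_{t<\tau}\zeta_t\,\lambda_t(N(\tilde A_t)).$$
All main-phase expectations are conditional on a successful warm-up. Let $\Phi_t=\|\lambda_t\|_1/\eta$.

**Lemma 5.3** (Costs and regret). *We have $\mathfrak{BR}(n;\pi)\le n_0+2+R+\frac12\mathbb E\Phi_\tau$ and $\tilde R\le\mathfrak{BR}(n;\pi^\circ)+1$.*

**Lemma 5.4** (Supply and demand). *We have $\mathbb E\Phi_\tau\le1+(1+2\epsilon)\mathsf D-(1-\epsilon)\mathsf S$.*

**Lemma 5.5** (Imagined and real contexts). *We have*
$$(1-2\epsilon)\mathsf D+pR\le\kappa p\,\mathsf S+\kappa\tilde R+2b(1+kr/\epsilon)+1.$$

The proofs are in Appendix B. Lemma 5.5 is the central step. It would be immediate if $(\lambda_t,c_t)$ were independent of $\tilde s_t$, but the ghost has seen $\tilde s_t$ and can steer both.

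We show that steering achieves little. The gain from steering prices is proportional to their total upward movement, which is only about $\eta\mathsf D$. The rounded counts $\nu_t$ change only $\tilde O(k/\epsilon)$ times, and the costs stay in a band of width $r$.

**Theorem 5.6** (Prophet inequality for graph feedback). *For every graph, context distribution, prior, horizon and $\epsilon\in(0,1]$,*
$$\mathrm{OPT}_n\le(1+\epsilon)\,\mathrm{PRO}_n+O\Big(\frac{\log^5(2nk)}{\epsilon^3}\Big(\frac1\vartheta+\frac{k^{2/3}}{\vartheta^{1/3}}\Big)\Big).$$

*Proof.* First let $\epsilon\le1/20$, and put $\omega=(1-2\epsilon)/(1+2\epsilon)\in[1/2,1]$. Since $p\le(1-2\epsilon)^2(1-\epsilon)^3$, we have $\kappa p\le\omega(1-\epsilon)$. By Lemma 5.4,
$$\kappa p\,\mathsf S-(1-2\epsilon)\mathsf D\le\omega\big[(1-\epsilon)\mathsf S-(1+2\epsilon)\mathsf D\big]\le1-\tfrac12\mathbb E\Phi_\tau.$$
Lemma 5.5 then gives
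$$pR+\tfrac12\mathbb E\Phi_\tau\le\kappa\tilde R+2b(1+kr/\epsilon)+2.$$
Divide by $p$, use $\kappa/p\le1+15\epsilon$, and apply Lemma 5.3:
$$\mathfrak{BR}(n;\pi)\le(1+15\epsilon)\,\mathfrak{BR}(n;\pi^\circ)+O\Big(\frac{\ell^5}{\epsilon^3\vartheta}+\frac\ell{\vartheta r^2}+\frac{\ell^4kr}{\epsilon^3}\Big).$$
By the choice of $r$, both $1/(\vartheta r^2)$ and $kr$ are at most $\mathfrak A(k,\vartheta)$. Take the infimum over $\pi^\circ$ and replace $\epsilon$ by $\epsilon/20$. ∎

Because the additive term is the same for all priors, the prior can be removed.

**Corollary 5.7** (Frequentist version). *For every prophet policy $\pi^\circ$ and $\epsilon\in(0,1]$, there is one online policy $\pi$ such that, for all $\theta\in[0,1]^k$,*
$$R_\theta(n;\pi)\le(1+\epsilon)R_\theta(n;\pi^\circ)+O\big(\epsilon^{-3}\log^5(2nk)\,\mathfrak A(k,\vartheta)\big).$$

*Proof.* We use the following case of Fan's (1953) minimax theorem. If $\mathcal P$ is compact and convex, $\mathcal Y$ is convex, and $\psi$ is affine in each argument and continuous in the first, then $\inf_{\mathcal Y}\max_{\mathcal P}\psi=\max_{\mathcal P}\inf_{\mathcal Y}\psi$.

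Let $\mathcal P$ be the priors on $[0,1]^k$ with the weak topology. Let $\mathcal Y$ be the functions $\theta\mapsto R_\theta(n;\pi)-(1+\epsilon)R_\theta(n;\pi^\circ)$ with $\pi$ online. This set is convex because policies can be mixed. Its members are continuous because, with Gaussian noise, the law of the history is continuous in $\theta$ in total variation. Take $\psi(\rho,y)=\int y\,d\rho$. Theorem 5.6 bounds the max-inf value, and we choose $\pi$ within $1$ of the inf-max value. ∎

**Remark 5.8.** Up to constants, $\mathfrak A(k,\vartheta)=\vartheta^{-1/3}(k+1/\vartheta)^{2/3}$. This is the $(M/\vartheta)^{1/3}n^{2/3}$ rate of Hao et al. (2022), with $M$ removed and the horizon replaced by $k+1/\vartheta$.

**Remark 5.9.** Fix $\mathcal G$ and $\xi$ such that some context has at least two arms. The minimax regret is then at least of order $\sqrt n$, even with full information. By Corollary 5.7, the ratio of the online and prophet minimax regrets tends to $1$.

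## 6 Discussion and Future Work

Under graph feedback, knowing the context distribution is nearly as good as knowing the future contexts, once a start-up cost of order $\mathfrak A(k,\vartheta)$ has been paid. After its warm-up, the policy uses $\xi$ only to draw one imagined sequence.

The result is information-theoretic. The policy calls a prophet policy and computes posterior expectations, and we do not claim that contextual IDS achieves the same bound. We have not optimized the powers of $\log n$ and $1/\epsilon$, so the theorem does not determine the ratio when the Bayesian regret is $O(\log^5n)$. For sparse linear contextual bandits we have only the factor $M$. It would be interesting to know whether their explorability constant $C_{\min}$ can play the role of $\vartheta$.

## References

- Alon, Cesa-Bianchi, Dekel and Koren (2015). Online learning with feedback graphs: beyond bandits. COLT.
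- Ben-David, Kushilevitz and Mansour (1997). Online learning versus offline learning. *Machine Learning*.
- Devanur, Jain, Sivan and Wilkens (2011). Near optimal online algorithms and fast approximation algorithms for resource allocation problems. EC.
- Fan (1953). Minimax theorems. *PNAS*.
- Hao, Lattimore and Qin (2022). Contextual information-directed sampling. ICML.
- Huang and Huang (2025). Nearly tight bounds for cross-learning contextual bandits with graphical feedback. arXiv:2502.04678.
- Joulani, György and Szepesvári (2013). Online learning under delayed feedback. ICML.
- Kim and Perchet (2026). Learning in prophet inequalities with noisy observations. arXiv:2604.01789.
- Kirschner, Lattimore and Krause (2020). Information directed sampling for linear partial monitoring. COLT.
- Kocák and Carpentier (2023). Online learning with feedback graphs: the true shape of regret. ICML.
- Krengel and Sucheston (1977). Semiamarts and finite values. *Bull. AMS*.
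- Lattimore and Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Liang, Rakhlin and Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. COLT.
- Merlis, Baudry and Perchet (2024). The value of reward lookahead in reinforcement learning. NeurIPS.
- Neely (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Rakhlin and Sridharan (2016). BISTRO: an efficient relaxation-based method for contextual bandits. ICML.
- Russo and Van Roy (2018). Learning to optimize via information-directed sampling. *Operations Research*.
- Srebro, Sridharan and Tewari (2010). Smoothness, low noise and fast rates. NIPS.
- Wen, Han and Zhou (2024). Stochastic contextual bandits with graph feedback: from independence number to MAS number. arXiv:2402.18591.

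## A Proofs for General Observation Models

### A.1 Proof of Lemma 4.2

The prophet follows the word $w=(s_1,\dots,s_L)$.

For an online policy, call a round *lucky* if the policy correctly submits a random password, or the secret, before that variable has been returned to it. Until the first lucky round, each unreturned variable is conditionally uniform on at least $|W|-T$ values. So a lucky round occurs with probability at most $T/(|W|-T)$.

Without luck, a correct guess requires successful queries at levels $1,\dots,L$ of a single word, in that order. The word $w$ queried in round $t$ is independent of the later contexts. By greedy matching, $(w_2,\dots,w_L)$ is a subsequence of $(s_{t+1},\dots,s_T)$ with probability at most $\mathbb P(\mathrm{Bin}(T,1/M)\ge L-1)$. This is exponentially small in $L$. Take a union bound over $t\le T$, then choose $L$ and $|W|$ large. ∎

### A.2 Proof of Theorem 4.1

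Part (ii) is Lemma 4.2 applied with $\epsilon/3$ and $n=T$.

For part (i), fix a prophet policy $\pi^\circ$. Put $\epsilon'=\epsilon/3$ and $h=\lceil3\log(2Mn^2)/(\epsilon'^2\xi_{\min})\rceil$. Draw an imagined i.i.d. sequence $(\tilde s_u)$, cut it into windows of length $h$, and show its first $n$ terms to a simulated copy of $\pi^\circ$.

At step $u$ of the copy, wait until the real context equals $\tilde s_u$. Then play the copy's action and pass it the observation. While waiting, in context $m$, repeat the copy's action from a uniformly random visit to $m$ in the previous window, and discard the observation. If there was no such visit, play arbitrarily. The simulated run has the law of a true run of $\pi^\circ$. We bound the regret up to its completion, which takes at least $n$ real rounds.

By Chernoff's bound, with probability at least $1-1/n$, every window meeting $[n]$ contains each context $m$ between $(1-\epsilon')h\xi(m)$ and $(1+\epsilon')h\xi(m)$ times. Condition on such a sequence, on $\theta^*$ and on the simulated run. The real contexts remain i.i.d.

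Step $u$ involves on average $\xi(m)/\xi(\tilde s_u)$ waiting rounds in each context $m\ne\tilde s_u$. Over one window, this sums to at most $(1+\epsilon')(M-1)h\xi(m)$. After the first window, each such round costs on average at most the copy's total regret in context $m$ during the previous window, divided by $(1-\epsilon')h\xi(m)$. Waiting in the first window costs at most $2Mh$. Hence
$$\mathrm{OPT}_n\le\Big(1+\frac{1+\epsilon'}{1-\epsilon'}(M-1)\Big)\mathfrak{BR}(n;\pi^\circ)+2Mh+1.$$
Finally, $(1+\epsilon')/(1-\epsilon')\le1+\epsilon$. ∎

## B Proofs for Graph Feedback

The warm-up is nonadaptive, so its success is independent of $\theta^*$ and of the sample values. As usual, we may regard each tape as an infinite sequence, drawn in advance and i.i.d. given $\theta^*$, of which the policy holds a prefix.

Let $\mathcal H_t$ be generated by $\hat\theta$, all pairs $(\zeta_u,\tilde s_u)$, the ghost's private randomness, $s_1,\dots,s_{t-1}$, and the first $\nu_{t,i}$ cells of each tape $i$. We freeze the counters at time $\tau$. Then $\lambda_t$, $c_t$, $\tilde A_t$ and the event $\{t<\tau\}$ are $\mathcal H_t$-measurable. The real context $s_t$ is independent of $(\mathcal H_t,\theta^*)$.

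### B.1 Proof of Lemma 5.3

By Chernoff's bound, the warm-up fails with probability at most $ke^{-(B+B')/4}\le1/n$. Also
$$\mathbb P(\bar g\ne g)\le\mathbb P(\|\hat\theta-\theta^*\|_\infty>r/4)\le2ke^{-\ell}\le1/n.$$
Each of these events contributes at most $1$ to an expected total regret.

The vector $\nu_{t+1}$ is $\mathcal H_t$-measurable, so the decision to read a cell uses only information already read. Such a rule cancels in Bayes' formula, which gives $c_t=\mathbb E[\bar g\mid\mathcal H_t]$. Thus $R$ and $\tilde R$ are unchanged if $c_t$ is replaced by $\bar g$.

The ghost's complete $n$-step run on the infinite tapes has the law of a true run of $\pi^\circ$. Since gaps are nonnegative, $\tilde R\le\mathfrak{BR}(n;\pi^\circ)+1$.

If $\tau\le n$, then $\Phi_\tau\ge e^{\eta(B-1)}/k\ge2n$. So the regret from round $\tau$ on is at most $\Phi_\tau/2$. ∎

### B.2 Proof of Lemma 5.4

For $x,y\in\{0,1\}$, since $\eta\le\epsilon/2$,
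$$e^{\eta((1+\epsilon)x-y)}-1\le(e^{\eta(1+\epsilon)}-1)x-(1-e^{-\eta})y\le\eta(1+2\epsilon)x-\eta(1-\epsilon)y.\tag{1}$$
Take $x=\zeta_t\mathbf 1\{i\in N(\tilde A_t)\}$ and $y=\mathbf 1\{i\in N(A_t)\}$. Multiply by $\lambda_{t,i}/\eta$, sum over $i$ and $t<\tau$, and use $\Phi_1=1$. ∎

### B.3 Two auxiliary lemmas

For a path $\lambda_1,\dots,\lambda_n\in\mathbb R_+^k$, put $\lambda_0=0$ and define its upward variation
$$V(\lambda)=\sum_{t,i}(\lambda_{t,i}-\lambda_{t-1,i})_+.$$

**Lemma B.1** (Entropy of price paths). *For $u,v>0$, the paths with $V(\lambda)\le v$ can be partitioned into at most $\exp(5v\ell^2/u^2)$ sets of diameter at most $u$ in the pseudometric*
$$\max_{t,a}\Big|\sqrt{\lambda_t(N(a))}-\sqrt{\lambda'_t(N(a))}\Big|.$$

*Proof.* Since $\|\lambda_t\|_1\le v$, one set suffices if $u^2\ge v$. Assume $u^2<v$.

Call the indicator of $I\times\{i\}$, for a time interval $I$ and an arm $i$, an *atom*. For each height $y>0$, split $\{t:\lambda_{t,i}\ge y\}$ into maximal intervals. Integrating over $y$ writes $\lambda$ as a nonnegative combination of atoms with total weight $V(\lambda)$. So $\lambda/v$ is a convex combination of atoms and the zero path.

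Draw $q=\lceil4v\ell/u^2\rceil$ independent terms from this combination, and let $\hat\lambda$ be $v$ times their average. For fixed $(t,a)$, the variable $\hat\mu=\hat\lambda_t(N(a))/v$ is an average of $q$ Bernoulli variables with mean $\mu=\lambda_t(N(a))/v$. Chernoff's bound and the inequality $\mathrm{kl}(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$ give
$$\mathbb P\Big(|\sqrt{\hat\mu}-\sqrt\mu|>\frac u{2\sqrt v}\Big)\le2e^{-qu^2/(4v)}\le2e^{-\ell}<\frac1{nk}.$$
Hence some realization of $\hat\lambda$ is within $u/2$ of $\lambda$. There are at most $(kn^2+1)^q\le\exp(5v\ell^2/u^2)$ possible realizations. ∎

**Lemma B.2** (Relative deviations). *Let $x_1,\dots,x_n$ be i.i.d. with law $P$ on a finite set $\mathcal X$. Let $\mathcal F$ be a set of sequences $f=(f_t)_{t\le n}$ of functions $\mathcal X\to[0,G]$, and let $H\ge\ell G^2$. Suppose that for each $u\in(0,G]$, the set $\mathcal F$ has a partition into at most $\exp(H/u^2)$ sets of sup-norm diameter at most $u$. Put $z=500\ell^2H/\epsilon$ and*
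$$Z=\sup_{f\in\mathcal F}\sum_t\big[(1-\epsilon)f_t(x_t)^2-(1+\epsilon)Pf_t^2\big].$$
*Then $\mathbb E(Z-z)_+\le e^{-\ell}z$. The same holds with $f_t(x_t)^2$ and $Pf_t^2$ interchanged.*

*Proof.* By Jensen's inequality, we may replace $Pf_t^2$ by $f_t(x_t')^2$ for an independent copy $x'$. The two versions then have the same law. Swapping $x_t$ and $x_t'$ according to independent fair signs $\sigma_t$ gives
$$\mathbb E(Z-z)_+\le2\,\mathbb E(Z'-z/2)_+,\qquad Z'=\sup_f\sum_t(\sigma_t-\epsilon)f_t(x_t)^2.$$

Fix $x$ and identify $f$ with the vector $(f_t(x_t))_t\in\mathbb R^n$. For $0\le j\le\ell$, take the partition at scale $u_j=2^{-j}G$. In the closure of each cell, choose a vector of least Euclidean norm, and let $f^j$ be the vector chosen for the cell of $f$. Put $f^{-1}=0$ and $y^j=(f^j)^2-(f^{j-1})^2$, with squares taken coordinatewise.

Since $\|f^j\|_2\le\|f\|_2$ and $\|f^j-f^{j-1}\|_\infty\le3u_j$, we have
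$$\|y^j\|_2^2\le36u_j^2\|f\|_2^2.$$
As $f$ varies, $y^j$ takes at most $\exp(2H/u_j^2)$ values. Also $\|f^2-(f^\ell)^2\|_1\le2nGu_\ell\le2G^2$. With $\alpha_j=\epsilon/(18(\ell+1)u_j^2)$, it follows that
$$Z'\le2G^2+\sum_{j=0}^\ell U_j,\qquad U_j=\max_{y^j}\Big\{\langle\sigma,y^j\rangle-\frac{\alpha_j}2\|y^j\|_2^2\Big\}.$$

Hoeffding's lemma gives $\mathbb Ee^{\alpha_jU_j}\le e^{2H/u_j^2}$. Let $w=54(\ell+1)H/\epsilon$, so that $\alpha_jw=3H/u_j^2\ge1$. Then
$$\mathbb E(U_j-w)_+\le\alpha_j^{-1}\,\mathbb Ee^{\alpha_j(U_j-w)}\le we^{-H/u_j^2}\le we^{-\ell}.$$
Sum over $j$ and use $2G^2+(\ell+1)w\le z/2$. ∎

### B.4 Proof of Lemma 5.5

Split each cost into its minimum over actions and the excess:
$$\underline c^\nu(m)=\min_{a\in\mathcal A^m}c^\nu(m,a),\qquad \gamma^\nu(m,a)=c^\nu(m,a)-\underline c^\nu(m).$$
Write $R=R_0+R_1$ and $\tilde R=\tilde R_0+\tilde R_1$, where index $0$ collects the minima and index $1$ the excesses. All four terms are nonnegative.

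**Step 1: Smooth the policy's objective.** For $x,y\ge0$, let
$$\varphi(x,y)=\min\Big\{\sqrt{(x^2-y^2)_+},\ \epsilon^{-1/2}(x-y)_+\Big\}.$$
Then
$$(1-\epsilon)x^2-y^2\le\varphi(x,y)^2\le(x^2-y^2)_+.\tag{2}$$
The left inequality is trivial for $x\le y$. For $x>y$ it follows from
$$(x-y)^2/\epsilon\ge2x(x-y)-\epsilon x^2\ge(1-\epsilon)x^2-y^2.$$
Moreover, $\varphi$ is $\epsilon^{-1/2}$-Lipschitz in each argument. Indeed, where $x>y$ and the first term is the minimum, we have $\sqrt{x^2-y^2}\ge\sqrt\epsilon\,(x+y)$, which bounds both partial derivatives.

For a price path $\lambda$ and a count path $\nu$, define
$$F_t(m)=\max_{a\in\mathcal A^m}\varphi\Big(\sqrt{\lambda_t(N(a))},\sqrt{\gamma^{\nu_t}(m,a)}\Big).$$
For the rest of this proof, set the realized prices to zero from round $\tau$ on, so that $F_t=0$ there.

For $t<\tau$, the action $A_t$ maximizes $\lambda_t(N(a))-\gamma^{\nu_t}(s_t,a)$. This maximum is nonnegative, because some action has zero excess. So (2) gives, for the realized paths,
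$$\mathbb E\sum_tF_t(s_t)^2\le\mathsf S-R_1,\qquad \mathbb E\sum_t\zeta_tF_t(\tilde s_t)^2\ge(1-\epsilon)\mathsf D-\tilde R_1.\tag{3}$$

**Step 2: Bound the entropy.** Condition on $\theta^*$, $\hat\theta$ and the infinite tapes. This fixes every function $c^\nu$, while the pairs $x_t=(\zeta_t,\tilde s_t)$ remain i.i.d.

Let $\mathcal V$ be the set of coordinatewise nondecreasing paths $(\nu_t)_{t\le n}$ with entries in $\{\lceil x\rceil_\epsilon:0\le x\le n\}$. There are $O(\ell/\epsilon)$ possible entries, and each coordinate is determined by the times at which it reaches or passes them. Hence
$$\log|\mathcal V|=O(k\ell^2/\epsilon).$$
Any two functions $\sqrt{\gamma^\nu}$ differ by at most $\sqrt{2r}$. So for every $u>0$, the sequences $(\sqrt{\gamma^{\nu_t}})_t$ have a partition of diameter at most $u$ and log-cardinality at most $2r\log|\mathcal V|/u^2$: use one cell if $u^2\ge2r$, and singletons otherwise.

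For $v\ge1$, let $\mathcal F_v$ consist of the sequences $f_t(\zeta,m)=\zeta F_t(m)$ arising from all $\nu\in\mathcal V$ and all $\lambda$ with $V(\lambda)\le v$. Intersect the partition above with that of Lemma B.1, both at scale $u\sqrt\epsilon/2$. By the Lipschitz property of $\varphi$, the class $\mathcal F_v$ satisfies the hypothesis of Lemma B.2 with
$$G=\sqrt v,\qquad H_v=C_1\ell^2(v+kr/\epsilon)/\epsilon,$$
where $C_1$ is absolute. Let $Z_v$ and $z_v$ be the corresponding quantities in that lemma. Note that $z_v\le vz_1$.

**Step 3: Compare the excess costs.** Before time $\tau$, each price is at most $(\eta/k)e^{\eta(B-1)}\le n$. So the realized variation $V$ is at most $kn^2$.

Let $v$ range over $1,2,4,\dots$, up to the first value that is at least $kn^2$. These values sum to at most $4kn^2\le e^\ell$, so
$$\sum_v\mathbb E(Z_v-z_v)_+\le z_1.$$
The realized sequence lies in $\mathcal F_v$ for one of these values with $v\le1+2V$. This holds on every outcome, however the sequence depends on the imagined future.

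Now remove the conditioning. Since $s_t$ is independent of $\mathcal H_t$, we have $\mathbb E[Pf_t^2]=p\,\mathbb EF_t(s_t)^2$. Dividing by $1-\epsilon$ and taking $C_0$ large gives
$$\mathbb E\sum_t\zeta_tF_t(\tilde s_t)^2\le\kappa p\,\mathbb E\sum_tF_t(s_t)^2+b\,(\mathbb EV+1+kr/\epsilon).$$
By (1), a price rises only when the ghost consumes that arm, and then by at most a fraction $2\eta$. Thus $\mathbb EV\le\eta+2\eta\mathsf D$, and so $b\,\mathbb EV\le1+\epsilon\mathsf D$. Combining this with (3),
$$(1-2\epsilon)\mathsf D-\tilde R_1\le\kappa p(\mathsf S-R_1)+b(1+kr/\epsilon)+1.\tag{4}$$

**Step 4: Compare the minimum costs.** Under the conditioning of Step 2, consider the sequences
$$f_t(\zeta,m)=\zeta\,\mathbf 1\{t<t_0\}\sqrt{\underline c^{\nu_t}(m)},\qquad t_0\in[n+1],\quad\nu\in\mathcal V.$$
They are bounded by $1$, and any two with the same $t_0$ differ by at most $\sqrt r$. For $u\le1$ they therefore have a partition of diameter at most $u$ and log-cardinality at most
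$$\log(n+1)+r\log|\mathcal V|/u^2\le H_1/u^2.$$
The interchanged version of Lemma B.2 gives
$$pR_0\le\kappa\tilde R_0+b(1+kr/\epsilon).\tag{5}$$

Adding (4) and (5), and using $\kappa\ge1$, proves the lemma. ∎
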